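# How many labels per class does informative selection need? A phase transition for class-conditional false coverage rate control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informative selection procedure reports small prediction sets for part of a test sample while controlling the false coverage rate (FCR). In the class-conditional model of Gazin, Heller, Marandon and Roquain, the control must hold for all test labels, and their procedure InfoSP obtains it by calibrating each class separately. We ask how many calibration examples per class the guarantee itself requires when the number $K$ of classes is large. Among procedures valid for every distribution, we compute the limiting optimal power for a classifier that performs equally well on all classes. For large test samples there is a jump at $(\log K)/L$ examples per class, where $\exp(-L)$ is the geometric mean of the classifier's error rate over its confidence levels. Below this threshold no procedure beats a coin toss, and above it oracle power is attainable. We also find the exact limit for every fixed test size. With 5% classification error and FCR level 10%, full power requires about $48\log K$ labels per class for one test example, $8\log K$ for two, and $0.33\log K$ for many. InfoSP requires at least $48\log K$ in all three cases. Finally, we give an explicit procedure that pools the classes and has finite-sample class-conditional FCR control.

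## 1 Introduction

A prediction set is useful in a problem with thousands of classes only if it is short. Gazin et al. (2025) formalized such requirements through a collection $\mathcal I$ of *informative* sets. We consider their size constraint $\mathcal I=\{C\subset[K]:|C|\le k_0\}$.

The analyst observes a calibration sample $(X_j,Y_j)_{j\in[n]}$ with $r$ examples in each class, so that $n=Kr$, and test covariates $(X_{n+i})_{i\in[m]}$. In the *class-conditional model*, all labels are deterministic and the covariates are independent with $X_j\sim P_{Y_j}$. The unknowns are $P=(P_k)_{k\in[K]}$ and the test labels $Y=(Y_{n+i})_{i\in[m]}$.

A procedure $\mathcal R$, possibly randomized, selects $\mathcal S\subset[m]$ and reports a set $\mathcal C_i\in\mathcal I$ for each $i\in\mathcal S$. Its false coverage proportion is

$$
\mathrm{FCP}=\frac{\sum_{i\in\mathcal S}\mathbf 1\{Y_{n+i}\notin\mathcal C_i\}}{1\vee|\mathcal S|},
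$$

and its FCR is $\mathbb E[\mathrm{FCP}]$ (Benjamini and Yekutieli, 2005). Given $\alpha\in(0,1)$, we call $\mathcal R$ *valid* if

$$
\sup_{P,Y}\mathbb E_{P,Y}[\mathrm{FCP}]\le\alpha. \tag{1}
$$

Since all test examples may come from a single class, (1) seems to force a separate calibration of each class. This is what InfoSP does, and it then cannot exclude any label unless $r\ge1/\alpha-1$. However, the FCR is an average over a test sample, and the covariates of that sample carry information about its composition. How many labels per class does (1) really require, and how does the answer depend on $m$?

Our first result treats $m\to\infty$ (Theorem 3.1). Let $e(z)$ be the error rate of the classifier at confidence level $z$, and let $L=\mathbb E[\log(1/e(Z))]$ for a random confidence level $Z$. As $r/\log K$ crosses $1/L$, the optimal power jumps from the trivial value $\alpha$ to the power of an oracle who knows the error rates. The threshold does not depend on $\alpha$.

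Second, for every fixed $m$, we identify the limiting optimal power with the value of a linear program (Theorem 3.2). We solve this program for classifiers without confidence levels in §4. Table 1 shows that a few unlabeled test examples already cut the labeling cost greatly. InfoSP cannot obtain this reduction with any score function (Proposition 3.3).

Third, §5 introduces an explicit valid procedure, InfoPool, which shows that the gain is present at realistic sample sizes.

| Test size $m$ | 1 | 2 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Best valid procedure | 48.4 | 7.99 | 1.67 | 0.77 | 0.37 | 0.33 |
| Lower bound for InfoSP | 48.4 | 48.4 | 48.4 | 48.4 | 48.4 | 48.4 |

*Table 1. Critical value of $r/\log K$ for the power to tend to one, when $\alpha=0.1$ and every class has error rate $0.05$.*

### 1.1 Relation to previous work

Calibration within classes is classical (Vovk et al., 2005). Ding et al. (2023) reduce its cost by clustering classes, with a guarantee that depends on how homogeneous the clusters are. Solomon et al. (2026) and W. Li et al. (2026) improve the power of informative selection when calibration and test data have the same distribution.

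The closest result on the number of labels is due to Han et al. (2026). They show that order $\eta^{-2}\log K$ labels per class are needed and suffice to recover all classwise score quantiles with accuracy $\eta$. FCR control does not require that recovery, and we obtain exact constants and exact limiting powers.

Unlabeled test data have been used to estimate class proportions (Lipton et al., 2018) and to reweight conformal calibration (Podkopaev and Ramdas, 2021). Si et al. (2024), M. Li et al. (2026) and, for selection, Choi (2026) obtain finite-sample guarantees from confidence regions for the weights. Our procedures do not estimate a confusion matrix, and our lower bounds cover all valid procedures.

Several of our tools are standard. The lower bounds use truncated mixtures of likelihood ratios (Ingster and Suslina, 2003). Checking a working model before relying on it is the idea of testable learning (Klivans et al., 2024). The error estimate in §5 is in the spirit of Robbins' $u,v$ method (see Zhang, 2005). The swapping argument and final consistency check in that section are related to those of Jin and Ren (2024) and Fithian and Lei (2022), respectively.

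## 2 Preliminaries

### 2.1 Notation

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}(\theta\|\varepsilon)$ for its value between Bernoulli distributions. Logarithms are natural, and $\|\cdot\|$ is the supremum norm. For a nonnegative vector $\xi$, $|\xi|$ is the sum of its entries. Limits are taken as $K\to\infty$. The sizes $r$ and $m$ may depend on $K$, while $\alpha$, $k_0$ and the profile $p$ defined below are fixed.

### 2.2 Error profiles

A classifier trained on separate data returns a shortlist $D(x)\subset[K]$ of size $k_0$ and a confidence level $z(x)$ in a fixed finite set $\mathcal Z$. For instance, $D(x)$ may contain the $k_0$ most likely labels, and $z(x)$ may be a binned softmax score. We write $z_i=z(X_{n+i})$. The following assumption is in force in §3 and §4, and is used only for the impossibility results.

**Assumption 1.** Every pair made of a $k_0$-subset of $[K]$ and an element of $\mathcal Z$ equals $(D(x),z(x))$ for some $x$.

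An example with covariate $X$ and label $k$ is *missed* if $k\notin D(X)$. Its *outcome* is the pair $(\mathbf 1\{k\notin D(X)\},z(X))$. The *profile* $p_k$ of class $k$ is the law of the outcome under $P_k$.

We fix a profile $p$ with full support and write

$$
p(1,z)=\mu(z)e(z),\qquad p(0,z)=\mu(z)(1-e(z)).
$$

Thus $\mu$ is the law of the confidence level, and $e(z)$ is the error rate at level $z$. Let

$$
\varepsilon=\sum_z\mu(z)e(z),\qquad L=\sum_z\mu(z)\log\frac1{e(z)}. \tag{2}
$$

We denote by $\mathcal P(p)$ the set of all $P$ such that $p_k=p$ for every $k$. This puts no restriction on which wrong labels the classifier proposes.

### 2.3 Aim: optimal power under the class-conditional guarantee

We measure power by the guaranteed selection rate, and study

$$
\Pi(K,r,m)=\sup_{\mathcal R\text{ valid}}\mathrm{Pow}(\mathcal R),\qquad 
\mathrm{Pow}(\mathcal R)=\inf_{P\in\mathcal P(p),\,Y}\mathbb E_{P,Y}\frac{|\mathcal S|}m .
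$$

Only the power is evaluated on $\mathcal P(p)$. Validity is required for every $P$, and procedures may use the full covariates and report any sets in $\mathcal I$.

There are two benchmarks. The first is a coin toss, which selects everything with probability $\alpha$ and nothing otherwise. It is valid, so $\Pi\ge\alpha$.

The second is an oracle who is told that $P\in\mathcal P(p)$. Consider a vector $\xi$ with $0\le\xi_z\le\mu(z)$, and select each example $i$ independently with probability $\xi_{z_i}/\mu(z_i)$. For large $m$, the selected fraction is close to $|\xi|$. If the shortlists are reported, the FCP is close to

$$
\rho(\xi)=\frac{\sum_z\xi_ze(z)}{|\xi|},\qquad\text{with }\rho(0)=0.
$$

Allowing $\xi$ to be random gives

$$
\Pi^{\mathrm{or}}(\alpha)=\max\big\{\mathbb E|\xi|\ :\ 0\le\xi\le\mu,\ \mathbb E\rho(\xi)\le\alpha\big\}. \tag{3}
$$

The maximum exists by weak compactness, since $\rho$ is lower semicontinuous. The function $\Pi^{\mathrm{or}}$ is concave and nondecreasing, and it equals one exactly when $\alpha\ge\varepsilon$. Hence it is strictly increasing on $[0,\varepsilon]$. Moreover, $\Pi^{\mathrm{or}}(\alpha)\ge1\wedge(\alpha/\varepsilon)>\alpha$.

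## 3 Main results

### 3.1 Large test samples

**Theorem 3.1.** *Suppose that $r/\log K\to c\in[0,\infty]$.*

*(i) If $c<1/L$, then $\Pi(K,r,m)\to\alpha$, whatever the sequence $m$.*

*(ii) If $c>1/L$ and $m\to\infty$, then $\Pi(K,r,m)\to\Pi^{\mathrm{or}}(\alpha)$. This limit cannot be exceeded even if FCR control is required only on $\mathcal P(p)$.*

The proof is given in §A.2. In (ii), $m$ may grow arbitrarily slowly.

The constant $L$ has a simple origin. Call a class an *impostor* if it is always missed and its covariates look like a typical test sample. Its profile is $\delta_1\otimes\mu$, and $\mathrm{KL}(\delta_1\otimes\mu\,\|\,p)=L$. On the exponential scale, about $K\exp(-rL)$ ordinary classes have calibration data that look like an impostor's by chance. When there are many of them, a real impostor can hide among them and generate the whole test sample.

Part (ii) says that this is the only obstacle. Many other bad classes still cannot be detected in the calibration sample. But once such classes make up a noticeable share of the test sample, they either appear in its shortlists or distort its confidence levels.

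To make this precise, let $\hat p_k$ be the empirical profile of class $k$ in the calibration sample. Call $k$ *doubtful* if $\|\hat p_k-p\|>r^{-1/4}$.

**Definition 1.** The *screened oracle* follows the oracle rule of §2.3 if the three checks below succeed, and selects nothing otherwise.

- **(C1)** $\max_k\mathrm{KL}(\hat p_k\|p)\le t_K$, where $t_K=\{\log K+(2|\mathcal Z|+1)\log(r+1)\}/r$.
- **(C2)** At most $m/r$ test shortlists contain a doubtful class.
- **(C3)** The empirical law $\hat\mu$ of $z_1,\dots,z_m$ satisfies $\|\hat\mu-\mu\|\le m^{-1/4}$.

Under the conditions of (ii), its worst-case FCR $\alpha'$ over all $(P,Y)$ is at most $\alpha+o(1)$. Running it with probability $\alpha/(\alpha\vee\alpha')$, and otherwise selecting nothing, makes it exactly valid at no asymptotic cost.

**Example 3.1.** By Jensen's inequality, $L\ge\log(1/\varepsilon)$. Suppose that half of the examples have error rate $0.001$ and half have error rate $0.4$. Then $L\approx3.91$, while $\log(1/\varepsilon)\approx1.61$. Using the confidence levels divides the required number of labels by about $2.4$.

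### 3.2 Test samples of fixed size

For $c\in(0,\infty)$, define the set of sub-probability vectors

$$
\mathcal Q_c=\{p'(1,\cdot):\mathrm{KL}(p'\|p)\le1/c\},
$$

where $p'$ ranges over profiles. These vectors describe the missed examples of a class that can hide in the calibration sample.

A *selection kernel* $\varphi$ maps each $\mathbf z\in\mathcal Z^m$ to a distribution $\varphi(\cdot\mid\mathbf z)$ on subsets of $[m]$. Let $\Lambda_m(c)$ be the maximum of

$$
\sum_{\mathbf z}\prod_{i=1}^m\mu(z_i)\sum_S\varphi(S\mid\mathbf z)\frac{|S|}m \tag{4}
$$

over the kernels that satisfy, for all $J\subset[m]$ and all $(q_i)_{i\in J}$ in $\mathcal Q_c$,

$$
\sum_{\mathbf z}\prod_{i\in J}q_i(z_i)\prod_{i\notin J}\mu(z_i)\sum_S\varphi(S\mid\mathbf z)\,
\frac{|S\cap J|+\sum_{i\in S\setminus J}e(z_i)}{1\vee|S|}\le\alpha. \tag{5}
$$

This is a linear program in $\varphi$ that does not involve $K$. In (5), the examples in $J$ come from hidden classes, and they escape notice only if all of them are missed.

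**Theorem 3.2.** *If $m$ is fixed and $r/\log K\to c\in(0,\infty)$, then $\Pi(K,r,m)\to\Lambda_m(c)$.*

The proof is given in §A.3.

### 3.3 Comparison with InfoSP

Gazin et al. (2025, §C.2) prove FCR control by giving each test example an equal share of the error budget:

$$
\mathbb E_{P,Y}\left[\frac{\mathbf 1\{i\in\mathcal S,\ Y_{n+i}\notin\mathcal C_i\}}{1\vee|\mathcal S|}\right]\le\frac\alpha m\qquad\text{for all }i,P,Y. \tag{6}
$$

In particular, (6) holds for InfoSP with class-calibrated $p$-values and any pre-trained score, with ties broken at random. Let

$$
\theta_c=\max\{\theta\in[\varepsilon,1]:\mathrm{kl}(\theta\|\varepsilon)\le1/c\}.
$$

**Proposition 3.3.** *Suppose that $r/\log K\to c\in(0,\infty)$, and consider procedures satisfying (6). If $m\to\infty$, then*

$$
\limsup\mathrm{Pow}(\mathcal R)\le\Pi^{\mathrm{or}}(\alpha\varepsilon/\theta_c).
$$

*If $|\mathcal Z|=1$, then $\limsup\mathrm{Pow}(\mathcal R)\le\alpha/\theta_c$ for every sequence $m$.*

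The proof is given in §A.4. Since $\theta_c>\varepsilon$, the first bound is strictly below $\Pi^{\mathrm{or}}(\alpha)$ whenever $\theta_c>\alpha$. In particular, if $\varepsilon\ge\alpha$, no constant multiple of $\log K$ labels per class gives InfoSP the oracle power.

## 4 Application to classifiers without confidence levels

When $|\mathcal Z|=1$, we have $L=\log(1/\varepsilon)$ and the linear program has a closed-form solution.

**Corollary 4.1.** *Suppose that $|\mathcal Z|=1$, $m$ is fixed and $r/\log K\to c\in(0,\infty)$. Then*

$$
\Pi(K,r,m)\to1\wedge\frac{\alpha}{\max_{0\le j\le m}\theta_c^{\,j}\{\varepsilon+(1-\varepsilon)j/m\}}.
$$

*If $\varepsilon<\alpha$, this limit equals one if and only if*

$$
c\ge\frac1{\mathrm{kl}(\theta^*_m\|\varepsilon)},\qquad\text{where }\ 
\theta_m^*=\min_{1\le j\le m}\left(\frac{\alpha m}{j+(m-j)\varepsilon}\right)^{1/j}.
$$

*Proof.* The largest element of $\mathcal Q_c$ is $\theta_c$. Take $q_i=\theta_c$ in (5) and average over all $J$ of size $j$. This gives

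$$
\theta_c^{\,j}\{\varepsilon+(1-\varepsilon)j/m\}\,\varphi(S\ne\emptyset)\le\alpha,\qquad 0\le j\le m.
$$

The objective (4) is at most $\varphi(S\neq\emptyset)$. Conversely, a kernel supported on $\{\emptyset,[m]\}$ is feasible whenever it satisfies these inequalities, and its objective equals $\varphi(S\ne\emptyset)$. The limit now follows from Theorem 3.2.

For $\varepsilon<\alpha$, the limit is one exactly when $\theta_c\le\theta_m^*$. Since $\alpha\le\theta_m^*<1$, this is the stated condition. ∎

Note that $\theta_1^*=\alpha$. By Proposition 3.3, InfoSP therefore always needs at least as many labels for full power as the best procedure needs with a single test example. Together with Theorem 3.1, this gives Table 1.

## 5 Pooling the classes in finite samples (InfoPool)

The screened oracle uses $p$ as a working model, and its analysis is asymptotic. We now give a procedure that needs no working model. The classes may have different profiles throughout this section.

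Let $f(x)\in D(x)$ be the top label, and assume that $\mathcal Z\subset\mathbb R$. For an observed data set $d$, define the following counts:

- $H_k$ is the number of calibration examples of class $k$ with $f(X)=k$.
- $M_k(t)$ is the number of missed calibration examples of class $k$ with $z(X)\ge t$.
- $N_k$ is the number of test examples with $f(X)=k$.
- $R(t)$ is the number of test examples with $z(X)\ge t$.

The ratio $M_k(t)/(H_k+1)$ estimates the number of errors in class $k$ per correctly classified example. The count $N_k$ bounds the number of correctly classified test examples of that class. We therefore estimate the total number of errors by

$$
W(t)=\sum_{k=1}^K\frac{N_kM_k(t)}{H_k+1}.
$$

Fix $\beta\in(0,\alpha]$, and set

$$
t(d)=\min\{t\in\mathcal Z\cup\{\infty\}:W(t)\le\beta R(t)\},\qquad b(d)=W(t(d)).
$$

A *neighbor* of $d$ is obtained by exchanging the covariate of one test example with that of one calibration example satisfying $f(X_j)=Y_j$.

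**Definition 2.** If some $H_k$ is zero, InfoPool selects nothing. Otherwise, let $\tau$ and $b^*$ be the maxima of $t(d')$ and $b(d')$ over the neighbors $d'$ of $d$. If $b^*\le\alpha R(\tau)$, InfoPool reports $D(X_{n+i})$ for every $i$ with $z_i\ge\tau$. If not, it selects nothing.

**Theorem 5.1.** *InfoPool satisfies (1) for all $K$, $r$ and $m$.*

**Proposition 5.2.** *Fix $\varepsilon_1\in(0,1)$ with $\varepsilon_1/(1-\varepsilon_1)<\beta$, and suppose that $P_k(f(X)\ne k)\le\varepsilon_1$ for all $k$.*

*(i) Condition on the test covariates, and let*

$$
\nu=\max_k\frac{N_k}m,\qquad\delta=\beta-\frac{\varepsilon_1}{1-\varepsilon_1}-\frac rm-\frac{(r+1)\nu}2.
$$

*If $\delta>0$, then InfoPool selects all $m$ examples with probability at least*

$$
1-K\varepsilon_1^r-\frac{6\varepsilon_1\nu}{(1-\varepsilon_1)^3(r+4)\delta^2}.
$$

*(ii) If $K\varepsilon_1^r\to0$ and $m/r\to\infty$, then $\mathbb P(\mathcal S=[m])\to1$, uniformly over such $P$ and all $Y$.*

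Both results are proved in §A.5. Take $k_0=|\mathcal Z|=1$, $\beta=\alpha$ and $\varepsilon<\alpha/(1+\alpha)$. Part (ii) then shows that InfoPool attains the optimal constant $1/L$ when $m/r\to\infty$, without knowing $\varepsilon$.

**Example 5.1.** Let $K=1000$, $m=50{,}000$, $k_0=1$, $\alpha=\beta=0.1$ and $\varepsilon_1=0.05$. Suppose that no label is predicted more than 100 times in the test sample. With four calibration examples per class, InfoPool reports a singleton for every test example with probability at least $0.94$. InfoSP reports nothing, because all its class-calibrated $p$-values are at least $1/5$.

## 6 Conclusion and discussion

Controlling the FCR for all test labels can be much cheaper than calibrating each class. In the model studied here, it costs nothing in limiting power once $r/\log K$ exceeds $1/L$ and the test sample is large. Reaching this threshold requires giving up the equal allocation (6).

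The exact limits concern classes with a common profile. The upper bounds on power also apply to any larger model containing $\mathcal P(p)$. For unequal profiles, however, Proposition 5.2 gives only a sufficient number of labels. We also do not know a procedure as explicit as InfoPool that attains $1/L$ with several confidence levels.

## Appendix A: Proofs

The internal randomness of a procedure is counted among the observations, and we set $\mathcal C_i=\emptyset$ for $i\notin\mathcal S$. Since (1) and (6) hold for each label vector, they also hold when the test labels are drawn at random.

### A.1 A least favorable model

Let $A=\{1,\dots,\lceil K/2\rceil\}$ and $B=[K]\setminus A$, with $K$ large enough that $|A|>2k_0$. By Assumption 1, we can fix one covariate value for each pair $(D,z)$ and identify it with that pair.

For a class $k$ and a profile $p'$, define a covariate law $Q_k[p']$ as follows. First draw an outcome $(o,z)\sim p'$.

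- If $o=0$, let $D$ consist of $k$ and a uniform $(k_0-1)$-subset of $A\setminus\{k\}$.
- If $o=1$, let $D$ be a uniform $k_0$-subset of $A\setminus\{k\}$.

This law has profile $p'$.

Under the reference distribution $\mathbb P_0$, we take $P_k=Q_k[p]$ for all $k$ and draw the test labels independently and uniformly from $A$. By symmetry, each test shortlist is a uniform $k_0$-subset of $A$, independent of the outcome. Given the observations, example $i$ is therefore missed with probability $e(z_i)$, and its label is then uniform on $A\setminus D(X_{n+i})$. Thus

$$
\mathbb P_0(Y_{n+i}\notin\mathcal C_i\mid\text{observations})\ge(1-\kappa)e(z_i),\qquad\kappa=\frac{k_0}{|A|-k_0}\to0. \tag{7}
$$

Let $\xi^K_z=|\{i\in\mathcal S:z_i=z\}|/m$. Every procedure satisfies

$$
\mathrm{Pow}(\mathcal R)\le\mathbb E_0|\xi^K|,\qquad\mathbb E_0[\mathrm{FCP}]\ge(1-\kappa)\,\mathbb E_0\rho(\xi^K). \tag{8}
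$$

**Lemma A.1.** *If $m\to\infty$ and $\limsup\mathbb E_0\rho(\xi^K)\le a$, then $\limsup\mathrm{Pow}(\mathcal R)\le\Pi^{\mathrm{or}}(a)$.*

*Proof.* Take a subsequence along which $\mathbb E_0|\xi^K|$ tends to its upper limit and $\xi^K$ converges in law to some $\xi$. Since $\xi^K\le\hat\mu$ and $\hat\mu\to\mu$ in probability, we have $0\le\xi\le\mu$. Lower semicontinuity gives $\mathbb E\rho(\xi)\le a$. Hence $\lim\mathbb E_0|\xi^K|=\mathbb E|\xi|\le\Pi^{\mathrm{or}}(a)$, and (8) concludes. ∎

For a profile $p'$, let $\ell_k$ be the product of $p'(O)/p(O)$ over the $r$ calibration outcomes $O$ of class $k$. It is the likelihood ratio of $Q_k[p']^{\otimes r}$ with respect to $Q_k[p]^{\otimes r}$.

**Lemma A.2.** *Suppose that $r/\log K\to c<\infty$ and $c\,\mathrm{KL}(p'\|p)<1$. Let $B'\subset B$ satisfy $\liminf|B'|/K>0$. Then $\mathbb E_0T\to1$, where*

$$
T=1\wedge\min_{|C|\le k_0}\frac1{|B'|}\sum_{k\in B'\setminus C}\ell_k.
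$$

*Proof.* Choose $u$ with $c\,\mathrm{KL}(p'\|p)<u<1$, and let $w_k=\ell_k\mathbf 1\{\ell_k\le K^u\}$. Then $\mathbb E_0w_k$ is the probability that $\log\ell_k\le u\log K$ when the outcomes have law $p'$. Under that law, $\log\ell_k$ has mean $r\,\mathrm{KL}(p'\|p)$ and variance $O(r)$. Chebyshev's inequality gives $\mathbb E_0w_k\to1$.

Under $\mathbb P_0$, the $w_k$ are iid with $\mathbb E_0w_k^2\le K^u$. Their average over $B'$ therefore tends to one in probability. Removing $k_0$ terms lowers it by at most $k_0K^u/|B'|\to0$. Since $\ell_k\ge w_k$, we get $T\to1$ in probability, and $0\le T\le1$. ∎

### A.2 Proof of Theorem 3.1

**Part (i).** Take $p'=\delta_1\otimes\mu$, for which $\mathrm{KL}(p'\|p)=L$. For $k\in B$, replace $P_k$ by $Q_k[p']$ and give all test examples the label $k$. The test covariates have the same law as under $\mathbb P_0$. The observations thus have density $\ell_k$ with respect to $\mathbb P_0$.

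Apply (1) to each of these models and average over $k\in B$. With $T$ as in Lemma A.2 for $B'=B$,

$$
\alpha\ge\mathbb E_0\left[\frac1{1\vee|\mathcal S|}\sum_{i\in\mathcal S}\frac1{|B|}\sum_{k\in B\setminus\mathcal C_i}\ell_k\right]\ge\mathbb E_0\big[T\,\mathbf 1\{\mathcal S\ne\emptyset\}\big].
$$

Hence $\mathrm{Pow}(\mathcal R)\le\mathbb P_0(\mathcal S\ne\emptyset)\le\alpha+\mathbb E_0(1-T)=\alpha+o(1)$. The coin toss gives the reverse inequality.

**Part (ii), upper bound.** If the FCR is at most $\alpha$ on $\mathcal P(p)$, then (8) and Lemma A.1 give $\limsup\mathrm{Pow}(\mathcal R)\le\Pi^{\mathrm{or}}(\alpha)$.

**Part (ii), power of the screened oracle.** Fix a law of $\xi$ attaining (3). Note that $r\to\infty$ and $t_K\to1/c$. Put $u_r=4|\mathcal Z|\exp(-2\sqrt r)$, and let $P\in\mathcal P(p)$.

By Lemma B.1, (C1) fails with probability at most $1/(r+1)$, and each class is doubtful with probability at most $u_r$. The calibration and test samples are independent, so Markov's inequality shows that (C2) fails with probability at most $k_0ru_r$. By Hoeffding's inequality, (C3) fails with probability at most $2|\mathcal Z|\exp(-2\sqrt m)$. These bounds tend to zero uniformly in $(P,Y)$, so the power tends to $\mathbb E|\xi|=\Pi^{\mathrm{or}}(\alpha)$.

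**Part (ii), FCR of the screened oracle.** It remains to prove that $\limsup\mathrm{FCR}\le\alpha$ along an arbitrary sequence $(P,Y)$. We may pass to subsequences.

Assume that $\max_k\mathrm{KL}(p_k\|p)$ converges. If its limit exceeds $1/c$, consider a class attaining the maximum. For this class, $\|\hat p_k-p_k\|\to0$ in probability. As $\mathrm{KL}(\cdot\|p)$ is uniformly continuous, (C1) fails with probability tending to one, and the FCR tends to zero. We can therefore assume that the limit is at most $1/c$.

Let $J$ be the set of test indices whose class $k$ satisfies $\|p_k-p\|>2r^{-1/4}$, and assume that $|J|/m\to\gamma$.

Suppose first that $\gamma=0$. The average profile of the test examples then tends to $p$. Given $\xi$, the law of large numbers shows that the FCP of the unscreened oracle tends to $\rho(\xi)$ in probability. Screening can only replace the FCP by zero. By dominated convergence, $\limsup\mathrm{FCR}\le\mathbb E\rho(\xi)\le\alpha$.

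Suppose now that $\gamma>0$, and assume that the average profile over $J$ converges to some $p'$. By convexity,

$$
\mathrm{KL}(p'\|p)\le1/c<L. \tag{9}
$$

There are two cases.

1. Suppose that $h:=\sum_zp'(0,z)>0$. The fraction of test examples that lie in $J$ and are not missed tends to $\gamma h$ in probability. Each of them has its own class in its shortlist. By Lemma B.1, the expected fraction of test examples that lie in $J$ and whose class is not doubtful is at most $u_r\to0$. Hence (C2) fails with probability tending to one.

2. Suppose that $h=0$. Then $p'=\delta_1\otimes q$ for a probability vector $q$, and (9) forces $q\ne\mu$. Thus $\hat\mu\to\gamma q+(1-\gamma)\mu\ne\mu$ in probability, and (C3) fails with probability tending to one.

In both cases the FCR tends to zero. The random thinning described after Definition 1 now gives valid procedures whose power tends to $\Pi^{\mathrm{or}}(\alpha)$. ∎

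### A.3 Proof of Theorem 3.2

**Upper bound.** Consider a sequence of valid procedures, and let

$$
\varphi_K(S\mid\mathbf z)=\mathbb P_0\big(\mathcal S=S\mid(z_1,\dots,z_m)=\mathbf z\big).
$$

Pass to a subsequence along which the power tends to its upper limit and $\varphi_K\to\varphi$. By (8), the limiting power is at most the value of (4) at $\varphi$. It suffices to show that $\varphi$ satisfies (5).

Fix $J\subset[m]$ and profiles $p'_i$, $i\in J$, with $\mathrm{KL}(p'_i\|p)<1/c$. Let $q_i=p'_i(1,\cdot)$. Choose disjoint sets $B_i\subset B$ of size $\lfloor|B|/m\rfloor$, and define $\ell_k$ using $p'_i$ when $k\in B_i$.

Given $k_i\in B_i$ for each $i\in J$, modify $\mathbb P_0$ by setting $P_{k_i}=Q_{k_i}[p'_i]$ and $Y_{n+i}=k_i$. The other test labels lie in $A$, so the other test examples are unaffected. On the event that all examples in $J$ are missed, the observations and the labels outside $J$ have density

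$$
\prod_{i\in J}\ell_{k_i}\frac{q_i(z_i)}{\mu(z_i)}
$$

with respect to $\mathbb P_0$.

Restrict the expectation in (1) to this event, and further to the event that $k_i\notin\mathcal C_i$ for all $i\in J$. Use (7) for the indices outside $J$, and average over $(k_i)_{i\in J}$. This yields

$$
\alpha\ge\mathbb E_0\left[\prod_{i\in J}\left(T_i\frac{q_i(z_i)}{\mu(z_i)}\right)\frac{|\mathcal S\cap J|+(1-\kappa)\sum_{i\in\mathcal S\setminus J}e(z_i)}{1\vee|\mathcal S|}\right],
$$

where $T_i$ is the variable of Lemma A.2 for $(p'_i,B_i)$. Each $T_i$ tends to one in $L^1$, and all factors are bounded. Passing to the limit gives (5) for these $q_i$.

Finally, if $\mathrm{KL}(p'\|p)=1/c$, then $\mathrm{KL}((1-s)p'+sp\,\|\,p)<1/c$ for $s\in(0,1]$. Letting $s\to0$ extends (5) to all of $\mathcal Q_c$.

**Lower bound.** Let $\varphi$ be an optimal kernel. Draw $S\sim\varphi(\cdot\mid z_1,\dots,z_m)$, and report the corresponding shortlists if (C1) and (C2) hold. Otherwise select nothing. As in §A.2, both checks succeed with probability tending to one, uniformly on $\mathcal P(p)$. The power therefore tends to $\Lambda_m(c)$.

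Now take an arbitrary sequence $(P,Y)$. Along a subsequence, the profile of class $Y_{n+i}$ converges to some $p'_i$ for each $i\in[m]$. If $\mathrm{KL}(p'_i\|p)>1/c$ for some $i$, then (C1) fails with probability tending to one, and the FCR tends to zero.

Otherwise, let $J=\{i:p'_i\ne p\}$. With probability tending to one, the classes of all examples in $J$ are doubtful. Since $m/r<1$ eventually, (C2) then fails unless all these examples are missed. Outside an event of vanishing probability, we thus have

$$
\mathrm{FCP}\le\mathbf 1\{\text{all }i\in J\text{ are missed}\}\,\frac{|\{i\in S:i\text{ is missed}\}|}{1\vee|S|}.
$$

The expectation of the right-hand side is a polynomial in the $m$ profiles. It converges to the left-hand side of (5) with $q_i=p'_i(1,\cdot)\in\mathcal Q_c$, which is at most $\alpha$. Hence the worst-case FCR is at most $\alpha+o(1)$, and random thinning concludes the proof. ∎

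### A.4 Proof of Proposition 3.3

For $\theta\in[\varepsilon,\theta_c)$, define

$$
p'(1,z)=\frac\theta\varepsilon\,p(1,z),\qquad p'(0,z)=\frac{1-\theta}{1-\varepsilon}\,p(0,z).
$$

Then $\mathrm{KL}(p'\|p)=\mathrm{kl}(\theta\|\varepsilon)<1/c$. Apply the change of measure of §A.3 with $J=\{i\}$ and $B_i=B$, using (6) in place of (1). This gives

$$
\frac\alpha m\ge\mathbb E_0\left[T\,\frac{\theta e(z_i)}\varepsilon\,\frac{\mathbf 1\{i\in\mathcal S\}}{1\vee|\mathcal S|}\right],
$$

where $T$ does not depend on $i$. Summing over $i$ yields $\mathbb E_0[T\rho(\xi^K)]\le\alpha\varepsilon/\theta$. Use Lemma A.2 and let $\theta\uparrow\theta_c$ to get

$$
\limsup\mathbb E_0\rho(\xi^K)\le\alpha\varepsilon/\theta_c.
$$

The first claim follows from Lemma A.1. If $|\mathcal Z|=1$, then $\rho(\xi^K)=\varepsilon\mathbf 1\{\mathcal S\ne\emptyset\}$, which gives the second claim. ∎

### A.5 Proofs of Theorem 5.1 and Proposition 5.2

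**Proof of Theorem 5.1.** Consider the pairs $(i,j)\in[m]\times[n]$ with $Y_{n+i}=Y_j$, and write $k$ for the common label. Let $d^{ij}$ be the data set with $X_{n+i}$ and $X_j$ exchanged. It has the same law as $d$. Define

$$
g_{ij}(d)=\frac{\mathbf 1\{f(X_{n+i})=k\}\,\mathbf 1\{k\notin D(X_j),\ z(X_j)\ge t(d)\}}{(H_k+1)\,b(d)},
$$

with $0/0=0$. A nonzero numerator implies $b(d)>0$. The numerators for class $k$ sum to at most $N_kM_k(t(d))$, so

$$
\sum_{(i,j)}g_{ij}(d)\le1. \tag{10}
$$

Suppose that example $i$, with label $k$, is selected and missed. Then $H_k\ge1$. For each of the $H_k$ correctly classified calibration examples $j$ of class $k$, the data set $d^{ij}$ is a neighbor of $d$. It satisfies

$$
t(d^{ij})\le\tau\le z_i,\qquad b(d^{ij})\le b^*\le\alpha|\mathcal S|,\qquad H_k(d^{ij})=H_k-1.
$$

Thus $g_{ij}(d^{ij})\ge1/(H_k\alpha|\mathcal S|)$. Summing over these $j$, and then over $i$, gives

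$$
\mathrm{FCP}\le\alpha\sum_{(i,j)}g_{ij}(d^{ij}).
$$

Take expectations, replace each $d^{ij}$ by $d$, and apply (10). ∎

**Proof of Proposition 5.2.** All $H_k$ are positive except on an event of probability at most $K\varepsilon_1^r$. Let

$$
W_0=\sum_kN_k\frac{r-H_k}{H_k+1},
$$

which bounds $W(t)$ for every $t$.

Passing to a neighbor either leaves $W_0$ unchanged, or replaces one pair $(N_k,H_k)$ by $(N_k+1,H_k-1)$ and lowers one other $N_l$ by one. In the second case, the term of class $k$ grows by

$$
\frac{(r+1)N_k}{H_k(H_k+1)}+\frac{r+1-H_k}{H_k}\le\Delta:=r+(r+1)\max_l\frac{N_l}{H_l(H_l+1)}.
$$

If all $H_k$ are positive and $W_0+\Delta\le\beta m$, every neighbor therefore has $t(d')=\min\mathcal Z$ and $b(d')\le\alpha m$. All examples are then selected.

Condition on the test covariates. The $H_k$ are independent, so Lemma B.2 gives

$$
\mathbb E\frac{W_0}m\le\frac{\varepsilon_1}{1-\varepsilon_1},\qquad\mathrm{Var}\frac{W_0}m\le\frac{6\varepsilon_1\nu}{(1-\varepsilon_1)^3(r+4)}. \tag{11}
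$$

Part (i) follows from Chebyshev's inequality and the bound $\Delta\le r+(r+1)\nu m/2$.

In (ii), we have $r\to\infty$, so the variance in (11) tends to zero uniformly. When all $H_k$ are positive,

$$
\Delta\le r+3(r+1)\sum_k\frac{N_k}{(H_k+1)(H_k+2)}.
$$

By Lemma B.2, the right-hand side has expectation at most $r+3m/\{(1-\varepsilon_1)^2(r+2)\}=o(m)$. Hence, with probability tending to one, all $H_k$ are positive and $W_0+\Delta\le\beta m$. ∎

## Appendix B: Auxiliary results

**Lemma B.1.** *Let $\hat p$ be the empirical law of $r$ iid draws from a distribution $p'$ on $s$ points. For every $t>0$,*

$$
\mathbb P(\mathrm{KL}(\hat p\|p')>t)\le(r+1)^s\exp(-rt),\qquad\mathbb P(\|\hat p-p'\|>t)\le2s\exp(-2rt^2).
$$

The first bound is Theorem 11.2.1 of Cover and Thomas (2006). The second follows from Hoeffding's inequality and a union bound.

**Lemma B.2.** *Let $H\sim\mathrm{Bin}(r,h)$ with $h>0$. For every integer $s\ge1$,*

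$$
\mathbb E\frac1{(H+1)\cdots(H+s)}\le\frac1{h^s(r+1)\cdots(r+s)}.
$$

*For $r\ge1$, the variable $(r-H)/(H+1)$ has mean at most $(1-h)/h$ and variance at most $6(1-h)/\{h^3(r+4)\}$.*

*Proof.* The first claim follows from the binomial theorem and the identity

$$
\frac{\binom rx}{(x+1)\cdots(x+s)}=\frac{\binom{r+s}{x+s}}{(r+1)\cdots(r+s)}.
$$

Since $(r-H)/(H+1)=(r+1)/(H+1)-1$, the case $s=1$ bounds the mean.

Let $H'\sim\mathrm{Bin}(r-1,h)$. By the inequality of Efron and Stein (1981), the variance is at most

$$
rh(1-h)\,\mathbb E\frac{(r+1)^2}{(H'+1)^2(H'+2)^2}.
$$

Use $(H'+3)(H'+4)\le6(H'+1)(H'+2)$ and apply the first claim to $H'$ with $s=4$. This bounds the variance by

$$
\frac{6(1-h)(r+1)}{h^3(r+2)(r+3)}\le\frac{6(1-h)}{h^3(r+4)}.\qquad∎
$$
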